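# Feature Recovery in the Compositional Kernel Model without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel ridge regression with the Laplace kernel and learned coordinate weights. Known guarantees that this model discards irrelevant variables assume them to be independent of the relevant ones. We remove this assumption. Suppose the regression function is a sparse sum of smooth terms, each involving at most $k$ of the $d$ variables, and each relevant variable has a conditional density bounded below given the others. On a small $\ell_1$ ball, every local minimizer of the empirical objective, at a dimension-free radius, identifies the relevant variables by thresholding from order $\log d$ samples. Neither main effects nor incoherence are required. For additive models the same holds at every stationary point, and in general gradient steps alone succeed with $\widetilde O(d^{k-1})$ samples. For the unconstrained population objective, the weights converge to a unique vector of scales that does not depend on the input distribution. Yet arbitrarily weak dependence can force every global minimizer to keep a nonzero irrelevant weight.

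## 1 Introduction

Compositional models learn a representation of the input together with a predictor. Most theorems that explain this assume Gaussian inputs or independent coordinates. Real features are dependent, and this changes the problem. An irrelevant variable can then lower the loss by standing in for a relevant one, so it is unclear why optimization should discard it.

We study this issue in the model of Ruan, Liu and Jordan [1]. Let $X\in[0,1]^d$ and $|Y|\le1$. For $\beta\in\mathbb R_+^d$, let $H_\beta$ be the reproducing kernel Hilbert space (RKHS) on $[0,1]^d$ with kernel
$$K_\beta(x,x')=\exp\Big(-\sum_j\beta_j|x_j-x_j'|\Big),$$
and define
$$\mathcal J(\beta,\lambda)=\min_{F\in H_\beta}\ \mathbb E[(Y-F(X))^2]+\lambda\|F\|_\beta^2 .\tag{1.1}$$
This is the objective of [1] for predictors $f(\beta\circ X)$ with $f$ in the Laplace RKHS, where the signs of $\beta$ play no role. We write $\mathcal J_n$ for its empirical version, based on $n$ independent samples. Let $S_*$ be the smallest set of coordinates on which $f_*=\mathbb E[Y|X]$ depends. Our question is the following.

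> When the coordinates of $X$ are dependent, does local optimization of $\beta$ still find $S_*$, and how many samples does it need?

### 1.1 Overview of Main Results

We assume that $f_*$ is a sum of smooth terms with at most $k$ variables each. On the design we assume only that each relevant coordinate has a conditional density bounded below given all other coordinates. One parameter $\Lambda$ bounds the number of terms, their derivatives, the inverse signal strength and the inverse density bound. Below, $C$ depends only on $k$.

- (*Local Minimizers Recover All Features*, Theorem 8.) Restrict $\beta$ to a small $\ell_1$ ball and take $n\ge\Lambda^C\log d$. With high probability, every point that minimizes $\mathcal J_n$ within a small dimension-free radius has the following property: the total weight outside $S_*$ is a small fraction of the smallest weight inside $S_*$. Thresholding returns $S_*$ exactly. For a suitable $\lambda$, the excess risk is at most $(\Lambda\log n)^C\sqrt{\log d/n}$. Pure interactions are allowed, and the dependence of $n$ on $d$ is optimal.

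- (*Gradient Steps Suffice*, Theorem 8 and Corollary 1.) For $k=1$ the same conclusion holds at every stationary point. For general $k$, a first-order method reaches it from any initialization, in polynomial time, once $n\ge d^{k-1}(\Lambda\log d)^C$.

The next two results concern the unconstrained population objective, exactly as studied in [1].

- (*The Learned Scales Are Intrinsic*, Theorem 2.) Suppose the density of $X$ is bounded above and below. As $\lambda\to0$, all global minimizers, and all stationary points of low loss in a bounded region, converge to a single vector $\beta_*$. It has support $S_*$ and depends only on $f_*$.

- (*Exact Zeros Can Fail under Dependence*, Theorem 3.) Section 3.2.4 of [1] asks whether independence is needed for global minimizers to have support exactly $S_*$. It cannot be dropped. The conclusion fails for all small $\lambda$ under densities arbitrarily close to uniform. This is why we state recovery through thresholding.

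These results address the open problems on dependence, finite samples, generalization, dynamics and scale in [1, Section 6]. They need bounded variables and a smooth $f_*$, which the results of [1] do not.

### 1.2 Related Work

- (*Compositional kernel models.*) In [1], irrelevant variables are eliminated at global minimizers when they are independent of the relevant ones, and at stationary points when they are also Gaussian. A variable that acts only through an interaction is recovered once its partners are active. The earlier version [2] works on an $\ell_1$ ball and recovers main effects and hierarchical interactions from about $\log d$ samples. It too relies on independence to exclude noise variables. For the matrix model $f(UX)$, [3] treats global minimizers under independence of signal and noise directions, and [4] relates local minimizers to the scales of the data.

- (*Sample complexity of feature learning.*) For Gaussian or hypercube inputs, stochastic gradient descent [5] and iteratively reweighted kernel machines [6] learn sparse polynomials with a sample size governed by the leap of the target. The leap can be smaller than $k$, so for those designs their bounds can be better than our $d^{k-1}$. The lower bound on the weights in our first-order method is borrowed from the safeguard in [6]. Specific dependent designs are treated in [7], for cluster-structured features, and in [8], for smoothed Markov random fields.

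- (*Nonparametric variable selection.*) Logarithmic sample sizes are known for other procedures, including combinatorial search [9], convex methods under incoherence conditions [10, 11], and forward selection under a detectability condition [12]. Our contribution is to show that the landscape of the compositional model has this property under dependence. The design condition is a continuous version of the unbiasedness condition used in [8], imposed only on the relevant variables.

### 1.3 Technical Contributions

Under independence, one shows that removing a noise variable lowers the objective. Theorem 3 shows that this fails under dependence. We replace it by three steps.

First, a *balance inequality* (Lemma 1) ties each weight at a stationary point to the part of $\|F\|_\beta^2$ that involves that coordinate. It holds for every data distribution, including the empirical one.

Second, stationarity improves the loss. A stationary point within a constant of the Bayes risk has excess loss of order $\lambda$, up to dimension-free factors and sampling error (Lemma 5).

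Third, we pass from closeness of $F$ and $f_*$ in $L^2$ to closeness in the RKHS, with constants free of $d$ (Lemma 6). The remaining error is controlled by the weight $W$ on irrelevant variables. The balance inequality bounds $W$ by this error times the radius of the ball. For a small radius, the two bounds force $W$ to be negligible.

### 1.4 Notation

Write $[d]=\{1,\dots,d\}$ and $\beta^T=\prod_{j\in T}\beta_j$, with $\beta^\emptyset=1$. The norms $\|\cdot\|_{\mathbb P}$, $\|\cdot\|_n$ and $\|\cdot\|_2$ are the $L^2$ norms for the law of $X$, the empirical law and Lebesgue measure on the cube. Set $\xi=Y-f_*(X)$ and $\sigma^2=\mathbb E\xi^2$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite.

## 2 Preliminaries

In this section $C\ge1$ depends only on $k$ and on an upper bound $R\ge1$ for $\|\beta\|_1$.

### 2.1 Assumptions

Fix $k\ge1$ and $\Lambda\ge2$. For $|T|\le k$, a *$T$-function* is a function of $x_T$ whose derivatives $\partial^\alpha$, $\alpha\in\{0,1,2\}^T$, are continuous and bounded by $\Lambda$. The following assumptions hold throughout.

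**Assumption 2.1.** We have $f_*=\sum_{T\in\mathcal T}g_T$, where $|\mathcal T|\le\Lambda$, each $g_T$ is a $T$-function, and $S_*:=\bigcup_{T\in\mathcal T}T\ne\emptyset$. If $T$ is maximal in $\mathcal T$ under inclusion, then $\int_0^1g_T\,dx_j=0$ for $j\in T$, and $\|g_T\|_2\ge1/\Lambda$.

For example, the $g_T$ may be the nonzero ANOVA components of $f_*$ for Lebesgue measure. Call a coordinate $j$ *nondegenerate* if $\mathbb P_X\ge\Lambda^{-1}dx_j\otimes\mathbb P_{X_{-j}}$ as measures.

**Assumption 2.2.** Every $j\in S_*$ is nondegenerate.

The irrelevant variables may be discrete or duplicates of one another, and they may be strongly correlated with the relevant ones. Every Markov random field on the cube with bounded local fields qualifies. Marginalizing and iterating gives, for a set $V$ of nondegenerate coordinates,
$$\mathbb P_X\ge\Lambda^{-|V|}\,dx_V\otimes\mathbb P_{X_{-V}}.\tag{2.1}$$

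Set $\delta=\Lambda^{-2k-10}$. We say that $\beta$ has *low loss* if its objective value is at most $\sigma^2+\delta$.

### 2.2 The Laplace RKHS on the Cube

For $b>0$, the kernel $\kappa_b(x,x')=e^{-b|x-x'|}$ on $[0,1]$ has the classical norm
$$\|f\|_b^2=\frac b2\int f^2+\frac{f(0)^2+f(1)^2}2+\frac1{2b}\int f'^2,\tag{2.2}$$
as integration by parts confirms. For $b=0$ the space consists of the constants. In both cases $\|1\|_b^2=m_b:=1+b/2$. The space $H_\beta$ is the tensor product of these spaces. Put $M_\beta=\prod_jm_{\beta_j}\le e^{\|\beta\|_1/2}$. By (2.2), every $T$-function $g$ satisfies
$$\|g\|_\beta^2\le C\Lambda^2/\beta^T\qquad\text{if }\beta^T>0.\tag{2.3}$$

Split each factor into the constants and their orthogonal complement. These have kernels $1/m_b$ and $\kappa_b-1/m_b$. The second kernel is bounded in absolute value by its diagonal value $1-1/m_b\le b/2$. We obtain an orthogonal decomposition
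$$F=\sum_{A\subset[d]}F_A,$$
where $F_A$ lies in the complement exactly in the coordinates of $A$. If $F$ depends only on $x_S$, then $F_A=0$ for $A\not\subset S$.

We use two standard facts [13]. If $K\succeq c_1K_1+c_2K_2$, then $\|h_1+h_2\|_K^2\le\|h_1\|_{K_1}^2/c_1+\|h_2\|_{K_2}^2/c_2$, and similarly with one summand. Products of kernels are kernels, so $K_\beta K'\succeq K'/M_\beta$ for every kernel $K'$.

### 2.3 First Variation

Here $\mathbb E_\circ$ stands for either $\mathbb E$ or the empirical mean $\mathbb E_n$, and $\mathcal J_\circ$ for the corresponding objective. Let $F$ be the minimizer at $(\beta,\lambda)$, and set
$$r=Y-F(X),\qquad \Delta=f_*-F,\qquad p=\lambda\|F\|_\beta^2,$$
$$t_j=-\partial_{\beta_j}\mathcal J_\circ,\qquad a_j=\sum_{A\ni j}\|F_A\|_\beta^2,\qquad c_T=\mathbb E_\circ[r\,g_T].$$
Derivatives at $\beta_j=0$ are one-sided. From [1, Section 2] we take the bound $\mathbb E_\circ r^2+p\le1$, the Euler–Lagrange equation
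$$\mathbb E_\circ[r\,h(X)]=\lambda\langle F,h\rangle_\beta\qquad(h\in H_\beta),\tag{2.4}$$
and the formula $\lambda t_j=-\mathbb E_\circ[rr'K_\beta(X,X')|X_j-X_j'|]$, where primes denote an independent copy. Equation (2.4) gives $\mathbb E_\circ F^2\le1$ and $\mathbb E_\circ[rr'K_\beta]=\lambda p$. Hence
$$\lambda(p+t_j)=\mathbb E_\circ\big[rr'K_\beta(X,X')(1-|X_j-X_j'|)\big].\tag{2.5}$$

**Lemma 1 (Balance).** *For every $j$, we have $\lambda a_j-\beta_jp\le\beta_jt_j\le\lambda a_j$.*

*Proof.* If $\beta_j=0$, all terms vanish. Let $\beta_j>0$. With $F$ held fixed, the objective in (1.1) is a smooth function of $\beta_j$ that lies above $\mathcal J_\circ$ and touches it at the current point. Therefore
$$t_j=-\lambda\,\partial_{\beta_j}\|F\|_\beta^2\qquad(F\text{ fixed}).\tag{2.6}$$
In one variable, $-b\,\partial_b\|f\|_b^2=\frac1{2b}\int f'^2-\frac b2\int f^2$. Let $f_0$ be the component of $f$ orthogonal to the constants, so that $f_0'=f'$. For $f_0$, the first two terms of (2.2) sum to at most $m_b\|f_0\|_\infty^2\le\frac b2\|f_0\|_b^2$. Also $\int f^2\le\|f\|_b^2$. Thus
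$$\|f_0\|_b^2-b\|f\|_b^2\le-b\,\partial_b\|f\|_b^2\le\|f_0\|_b^2 .$$
These inequalities between quadratic forms persist after tensoring with the other factors. ∎

**Lemma 2.** *If $\|\beta\|_1\le e^{-3}$ and $\ell\ge\log(1/\lambda)\ge0$, then $\sum_{|A|>\ell}|A|\,\|F_A\|_\beta^2\le\lambda$. In particular, $\lambda\sum_ja_j\le\ell p+\lambda^2$.*

*Proof.* The $A$-component of $K_\beta(x,\cdot)$ has squared norm at most $\prod_{j\in A}(\beta_j/2)$. For this function, the sum in question is therefore at most
$$\sum_{i>\ell}\frac{i\,(\|\beta\|_1/2)^i}{i!}\le e^{-3\ell}\le\lambda^3 .$$
The sum is a squared seminorm. Now use $F=\lambda^{-1}\mathbb E_\circ[rK_\beta(X,\cdot)]$ and $\mathbb E_\circ|r|\le1$. ∎

A main idea of [1, 2] is that the derivative acts as a nonparametric test. We need the following form of it.

**Lemma 3.** *For every $T$-function $g$ and every $j\in T$,*
$$\beta^T(\mathbb E_\circ[rg])^2\le C\Lambda^2\lambda p,\qquad \beta^{T\setminus j}(\mathbb E_\circ[rg])^2\le C\Lambda^2\lambda(p+t_j).$$
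*The first bound also holds for $T=\emptyset$.*

*Proof.* The first bound follows from (2.3) and (2.4). For the second, $1-|x-x'|$ is the reproducing kernel on $[0,1]$ for the squared norm $\frac12(f(0)+f(1))^2+\frac12\int f'^2$. So $p+t_j\ge0$ by (2.5), and we may assume $\beta^{T\setminus j}>0$. The kernel $K$ in (2.5) satisfies
$$K\succeq m_{\beta_j}^{-1}(1-|x_j-x_j'|)\prod_{i\ne j}\kappa_{\beta_i}(x_i,x_i').$$
Hence $\|g\|_K^2\le C\Lambda^2/\beta^{T\setminus j}$. Finally, $(\mathbb E_\circ[rg])^2\le\|g\|_K^2\,\mathbb E_\circ[rr'K]$. ∎

### 2.4 Consequences of Nondegeneracy

A function close to $f_*$ must have a large norm if some relevant weight is small.

**Lemma 4.** *For each maximal $T\in\mathcal T$ there is a function $u_T$, with $|u_T|\le\Lambda^{k+1}$, such that for all $\beta$ and all $h\in H_\beta$,*
$$|\mathbb E[u_T(f_*-h)]|\le\frac1{2\Lambda^2}\quad\Longrightarrow\quad\beta^T\|h\|_\beta^2\ge\frac1{4\Lambda^2}.$$

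*Proof.* Let $u_T$ be the density of $g_T\,dx_T\otimes\mathbb P_{X_{-T}}$ with respect to $\mathbb P_X$. It obeys the stated bound by (2.1). This measure annihilates every bounded function that omits a variable of $T$. By maximality, $\mathbb E[u_Tf_*]=\|g_T\|_2^2$.

Since $g_T$ integrates to zero in each variable,
$$\iint g_Tg_T'\prod_{j\in T}\kappa_{\beta_j}=\iint g_Tg_T'\prod_{j\in T}\big(\kappa_{\beta_j}-m_{\beta_j}^{-1}\big)\le\beta^T\|g_T\|_2^2,$$
where $g_T'$ denotes $g_T(x_T')$. Each slice $h(\cdot,x_{-T})$ has norm at most $\|h\|_\beta$. Thus $|\mathbb E[u_Th]|\le(\beta^T)^{1/2}\|g_T\|_2\|h\|_\beta$. The hypothesis gives $|\mathbb E[u_Th]|\ge\|g_T\|_2^2/2$, and the claim follows. ∎

The identity $\mathbb E[u_Tf_*]>0$ also shows that no version of $f_*$ omits a variable of $S_*$. So $S_*$ is the minimal sufficient feature set of [1].

**Lemma 5.** *Suppose that $p+t_j\le\Gamma p$ for all $j$, where $\Gamma\ge1$, and that*
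$$\beta^T\|F\|_\beta^2\ge1/(4\Lambda^2)\quad\text{for every maximal }T\in\mathcal T.\tag{2.7}$$
*Then $\sum_{T\in\mathcal T}|c_T|\le p/4+C\Lambda^{6k+4}\Gamma^k\lambda$.*

*Proof.* Every $T\in\mathcal T$ lies in a maximal set, so $\lambda/\beta^T\le C\Lambda^2p$. For $T\neq\emptyset$, let $j$ have the smallest weight in $T$. The second bound of Lemma 3 gives
$$c_T^2\le C\Lambda^2\Gamma p\,\beta_j\,\frac{\lambda}{\beta^T}\le C_0\Lambda^4\Gamma\beta_j\,p^2 .$$
Put $b_0=1/(16C_0\Lambda^6\Gamma)$. If $\beta_j\le b_0$, then $|c_T|\le p/(4\Lambda)$. Otherwise, and also when $T=\emptyset$, we have $\beta^T\ge b_0^k$. The first bound of Lemma 3 then gives
$$|c_T|\le(C\Lambda^2\lambda p\,b_0^{-k})^{1/2}\le p/(4\Lambda)+C\Lambda^3\lambda b_0^{-k}.$$
Sum over the at most $\Lambda$ sets. ∎

**Lemma 6.** *Let $U$ be a set of nondegenerate coordinates, and let $g$ be a $T$-function with $T\subset U$ and $\beta^T>0$. For an integer $L\ge1$, put*
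$$\theta=\frac1{k+L},\qquad\eta=\|\beta_{U^c}\|_1+\|\beta\|_1^L\,\mathbf 1\{L\le|U|\}.$$
*Then, with $C$ depending also on $L$, every $h\in H_\beta$ satisfies*
$$|\langle g,h\rangle_\beta|\le C\Lambda\Big(\frac{\eta}{\beta^T}\Big)^{1/2}\|h\|_\beta+\frac{C\Lambda^2(|U|+1)^L}{\beta^T}\,\|h\|_\beta^{1-\theta}\|h\|_{\mathbb P}^\theta .$$

*Proof.* Fix $x\in[0,1]^d$ and let $e_j=\kappa_{\beta_j}(x_j,\cdot)$. The splitting $1=e_j+(1-e_j)$ is orthogonal, with squared norms $1$ and $\beta_j/2$. Applying it in every coordinate outside $T$ gives the orthogonal sum
$$g=\sum_{A\subset T^c}G_A,\qquad G_A=g\otimes\bigotimes_{j\in A}(1-e_j)\otimes\bigotimes_{j\notin T\cup A}e_j .$$
Consider the sets $A$ that meet $U^c$ or have $|A|\ge L$. Their products $\prod_{j\in A}(\beta_j/2)$ sum to at most $e^{R/2}\eta$. By (2.3) and Cauchy–Schwarz, these sets contribute the first term of the bound.

At most $(|U|+1)^L$ sets remain. For one of them, put $V=T\cup A\subset U$, $v=|V|<k+L$, and $h_x=h(\cdot,x_{-V})$. In one variable, integration by parts gives $\langle f,\cdot\rangle_b=\int\cdot\;d\mu$ with
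$$\mu=\Big(\frac{bf}2-\frac{f''}{2b}\Big)dx+\Big(\frac{f(0)}2-\frac{f'(0)}{2b}\Big)\delta_0+\Big(\frac{f(1)}2+\frac{f'(1)}{2b}\Big)\delta_1 .$$
Apply this formula to $g$ in each coordinate of $T$. Each factor $1-e_j$ is likewise represented by a measure, of total variation at most $2+R/2$, and each $e_j$ evaluates at $x_j$. Hence
$$|\langle G_A,h\rangle_\beta|\le C\Lambda\|h_x\|_\infty/\beta^T .$$

Let $s=\|h_x\|_\infty\le\|h\|_\beta$. The reproducing property gives $|h(y)-h(y')|^2\le2R\|h\|_\beta^2\|y-y'\|_\infty$. So $|h_x|\ge s/2$ on a subset of $[0,1]^V$ of volume at least $(s^2/(8R\|h\|_\beta^2))^v$. It follows that
$$s\le C\|h\|_\beta\big(\|h_x\|_2/\|h\|_\beta\big)^{1/(v+1)}\le C\|h\|_\beta^{1-\theta}\|h_x\|_2^\theta .$$
Finally, average over $x\sim\mathbb P_X$. Use Jensen's inequality and the bound $\mathbb E\|h_X\|_2^2\le\Lambda^v\|h\|_{\mathbb P}^2$ from (2.1). ∎

## 3 The Population Landscape

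In this section $d$ is fixed, every coordinate is nondegenerate, and $\beta$ ranges over all of $\mathbb R_+^d$. A point is stationary if $t_j\le0$ and $\beta_jt_j=0$ for all $j$, which is directional stationarity in the sense of [1]. Constants may depend on $\mathbb P$.

**(Q1)** *What do the learned weights converge to as $\lambda\to0$?*

**(Q2)** *Are the irrelevant weights exactly zero?*

### 3.1 Intrinsic Scales

For $b\in(0,\infty)^{S_*}$, let $\Phi(b)=\|f_*\|_{(b,0)}^2$. This function does not involve the law of $X$.

**Proposition 1.** *The function $\Phi$ is strictly convex in $\log b$. It has a unique critical point $b_*$, which is its minimizer.*

*Proof.* By (2.2), $\Phi(b)=\sum_{\epsilon\in\{-1,0,1\}^{S_*}}w_\epsilon\prod_jb_j^{\epsilon_j}$ with $w_\epsilon\ge0$. The coefficient of the all-ones exponent is a positive multiple of $\|f_*\|_2^2$. Changing the $j$th entry to $-1$ gives a positive multiple of $\|\partial_jf_*\|_2^2$. All these coefficients are positive, and their exponents span $\mathbb R^{S_*}$. So the Hessian in $\log b$ is positive definite.

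It remains to show that sublevel sets are compact. If $h\in H_\beta$ and $\|h-f_*\|_2\le\|f_*\|_2/2$, then
$$\tfrac12\|f_*\|_2^2\le\int hf_*\le\|h\|_\beta\|f_*\|_\infty\Big(\iint K_\beta\Big)^{1/2}.$$
Since $\iint K_\beta\le2/\beta_j$ for every $j$, we get
$$\max_j\beta_j\le C\|h\|_\beta^2 .\tag{3.1}$$
With $h=f_*$, (3.1) bounds $b$ above on a sublevel set. Lemma 4 then bounds each $b_j$ below. ∎

Put $\beta_*=(b_*,0)$. For example, if $f_*=\prod_jf_j(x_j)$, then $b_{*j}=\|f_j'\|_2/\|f_j\|_2$, the root mean square frequency of $f_j$.

**Theorem 2.**

(a) *For every $R$, the stationary points of $\mathcal J(\cdot,\lambda)$ with low loss and $\|\beta\|_1\le R$ converge uniformly to $\beta_*$ as $\lambda\to0$.*

(b) *Fix $\beta^0$ with $\beta^0_j>0$ on $S_*$. For small $\lambda$, the set $\{\beta:\mathcal J(\beta,\lambda)\le\mathcal J(\beta^0,\lambda)\}$ is compact, and its stationary points converge uniformly to $\beta_*$. In particular, global minimizers exist and converge to $\beta_*$.*

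*Proof.* (a) We have $\mathcal J-\sigma^2=\|\Delta\|_{\mathbb P}^2+p=\sum_Tc_T$, where the second equality uses (2.4). Low loss gives $\|\Delta\|_{\mathbb P}\le\Lambda^{-k-5}$, so (2.7) holds by Lemma 4. Lemma 5 with $\Gamma=1$ yields $\|\Delta\|_{\mathbb P}^2+p\le C\lambda$. Thus $\|F\|_\beta\le C$. By (2.7), $\beta_{S_*}$ stays in a compact subset of $(0,\infty)^{S_*}$, and so $\|f_*\|_\beta\le C$.

By (2.4), $\lambda\langle F,\Delta\rangle_\beta=\|\Delta\|_{\mathbb P}^2\ge0$. Apply Lemma 6 with $U=[d]$ and $L=d+1$, so that $\eta=0$. This gives
$$\|\Delta\|_\beta^2\le\langle f_*,\Delta\rangle_\beta\le C\lambda^{\theta/2}\to0.\tag{3.2}$$

If $\beta_j>0$, then $\partial_{\beta_j}\|F\|_\beta^2=0$ by (2.6). By (2.2), the quadratic form $h\mapsto\beta_j\partial_{\beta_j}\|h\|_\beta^2$ is bounded in absolute value by $\|h\|_\beta^2$. So (3.2) gives $\beta_j\partial_{\beta_j}\|f_*\|_\beta^2\to0$ uniformly. Now
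$$\|f_*\|_\beta^2=\Phi(\beta_{S_*})\prod_{j\notin S_*}(1+\beta_j/2).$$
Hence $\beta_j\to0$ for $j\notin S_*$, and $\nabla\Phi(\beta_{S_*})\to0$. Compactness and Proposition 1 give $\beta_{S_*}\to b_*$.

(b) On this set, $\|\Delta\|_{\mathbb P}^2+p\le\lambda\|f_*\|_{\beta^0}^2$. For small $\lambda$, its points have low loss. By (2.1) with $V=[d]$, the bound (3.1) applies to $h=F$. So the set is bounded uniformly in $\lambda$. It is closed by continuity of $\mathcal J$, and (a) applies. ∎

### 3.2 Failure of Exact Sparsity

**Theorem 3.** *Let $d=2$, $\varepsilon\in(0,1)$ and $\omega\in2\pi\mathbb N$. Let $X$ have density $1+\varepsilon\sin(\omega x_1)\cos(\pi x_2)$, and let*
$$Y=g(X_1),\qquad g(x)=x-\tfrac12+\omega^{-1}\sin(\omega x).$$
*Then $S_*=\{1\}$. If $\omega$ is large enough, then for all sufficiently small $\lambda$ every global minimizer of $\mathcal J(\cdot,\lambda)$ has $\beta_2\ne0$.*

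*Proof.* Theorem 2 applies. Here $b_*=\|g'\|_2/\|g\|_2\to\sqrt{18}$ as $\omega\to\infty$, and $\Phi(b_*)$ stays bounded. Fix a large $\omega$. Suppose that $(b,0)$ is a global minimizer along a sequence $\lambda\to0$. Then $b\to b_*$, and $\|F-g\|_b\to0$ by (3.2).

Let $\psi(x)=\sin(\omega x)$. The residual depends only on $X_1$, and $\mathbb E[\cos(\pi X_2)|X_1]=\varepsilon\psi(X_1)/2$. By (2.4),
$$\mathbb E[r\cos(\pi X_2)]=\tfrac12\varepsilon\lambda\langle F,\psi\rangle_b .$$
Apply Lemma 3 to $\cos(\pi x_2)$, with $R=5$ and with its derivative bound $\pi^2$ in place of $\Lambda$. Since $t_2\le0$, the square of the left side is at most $C\lambda^2\|F\|_b^2$, with $C$ absolute. Letting $\lambda\to0$ gives $\varepsilon^2\langle g,\psi\rangle_{b_*}^2\le4C\Phi(b_*)$. But (2.2) gives $\langle g,\psi\rangle_{b_*}=\omega/(4b_*)+O(1)$. This is a contradiction for large $\omega$. ∎

This example satisfies every hypothesis of the exact identification theorem of [1] except independence.

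## 4 Stationary Points I: Relevant Feature Recovery

We now turn to finite samples and arbitrary $d$, under Assumptions 2.1 and 2.2 alone.

**(Q3)** *Does a stationary point of low loss give substantial weight to every relevant variable?*

### 4.1 The Constrained Objective

Put $N=n/\log(nd)$, assume $N\ge3$, and set $\ell=\log N$. We minimize $\mathcal J_n$ over
$$\Omega=\{\beta:\ \beta_j\ge\varphi/d\text{ for all }j,\ \|\beta\|_1\le B\}.$$
In Sections 4–6 the parameters satisfy
$$0<B\le(\Lambda\ell)^{-C_1},\qquad0\le\varphi\le B^{k+3},\qquad B^{-C_2}/N\le\lambda\le B^{C_2},\tag{4.1}$$
where $C_2=3(k+2)(2k+3)$. One may take $\varphi=0$ unless stated otherwise.

From now on $C$ depends only on $k$, and $a\lesssim b$ means $a\le(\Lambda\ell)^Cb$ with $C$ independent of $C_1$. Only finitely many such factors occur. We choose $C_1=C_1(k)$ so large that each is at most $B^{-1/2}$, and so that $B$ is below the fixed powers of $\delta/\ell$ needed in the proofs. Since $\lambda\ge1/N$, Lemma 2 applies with this $\ell$ whenever $\|\beta\|_1\le B$.

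**Definition 1.** A point $\beta\in\Omega$ is *stationary* if $\sum_jt_j(\beta_j'-\beta_j)\le\lambda^2$ for all $\beta'\in\Omega$.

This includes all exact stationary points. The tolerance lets an algorithm reach such a point in finitely many steps.

**Lemma 7.** *With probability at least $1-1/(nd)$, the following hold for all $\|\beta\|_1\le1$, all $h\in H_\beta$, and each weight $w$ equal to $\xi$ or to some $u_T/\Lambda^{k+1}$:*
$$|(\mathbb E_n-\mathbb E)[wh]|\le\frac{C\|h\|_\beta}{\sqrt N},\qquad|(\mathbb E_n-\mathbb E)[h^2]|\le\frac{C\|h\|_\beta^2}{\sqrt N},$$
$$|(\mathbb E_n-\mathbb E)[wf_*]|+|\mathbb E_n\xi^2-\sigma^2|\le\frac C{\sqrt N}.$$

The proof is in Appendix A.1. All statements below are deterministic on this event. Define
$$Q=\|\Delta\|_n^2+p,\qquad\rho=\lambda+\frac1{\lambda N}.$$
Then $N^{-1/2}\le\rho\le2B^{C_2}$. From $r=\xi+\Delta$ and (2.4),
$$\mathcal J_n=\mathbb E_n\xi^2+Q+2\mathbb E_n[\xi\Delta],\qquad\sum_Tc_T=Q+\mathbb E_n[\xi\Delta].$$
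Lemma 7 gives $|\mathbb E_n[\xi\Delta]|\le C(1+\|F\|_\beta)/\sqrt N\le C(\rho+\sqrt{p\rho})$. Since $p\le1$, every $\beta$ with $\|\beta\|_1\le B$ satisfies
$$|\mathcal J_n-\sigma^2-Q|\le C\sqrt\rho,\qquad\Big|\sum_Tc_T-Q\Big|\le\min\Big\{C\sqrt\rho,\ \frac p8+C\rho\Big\}.\tag{4.2}$$

Let $\gamma=\max\{0,t_1,\dots,t_d\}$, which plays the role of the Lagrange multiplier. Let $W=\sum_{j\notin S_*}(\beta_j-\varphi/d)$.

**Lemma 8.** *At a stationary point, $p+\gamma\lesssim(p+\lambda)/B$ and $\gamma W\le\lambda^2+\lambda\sum_{j\notin S_*}a_j$.*

*Proof.* Put $z_j=\beta_j-\varphi/d\in[0,\beta_j]$. Stationarity says that
$$\gamma(B-\varphi)-\sum_jz_jt_j\le\lambda^2 .$$
Lemma 1 gives $z_jt_j\le\lambda a_j$. With Lemma 2 we get $\gamma B/2\le\ell p+2\lambda^2$, which proves the first claim. Since $\sum_jz_j\le B-\varphi$, we also have $\sum_jz_j(\gamma-t_j)\le\lambda^2$. All terms of this sum are nonnegative. Keeping those with $j\notin S_*$ proves the second claim. ∎

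### 4.2 Recovery and Prediction

**Theorem 4.** *Let $\beta\in\Omega$ be stationary with low loss. Then (2.7) holds, and*
$$Q\lesssim\lambda B^{-k}+1/(\lambda N).\tag{4.3}$$
*If moreover $\lambda^2N\ge1$, then*
$$\|\Delta\|_\beta^2\lesssim\|F\|_\beta^2\lesssim B^{-k},\qquad\min_{j\in S_*}\beta_j\gtrsim B^k,\qquad\|\Delta\|_{\mathbb P}^2\lesssim\lambda B^{-k}.\tag{4.4}$$

*Proof.* By (4.2), $Q\le2\delta$. For maximal $T$, Lemma 7 gives
$$|\mathbb E[u_T\Delta]|\le\Lambda^{k+1}\big(\sqrt Q+C\sqrt\rho\big)\le2\Lambda^{k+1}\sqrt\delta\le1/(2\Lambda^2).$$
So (2.7) holds by Lemma 4. Maximal sets are nonempty and all weights are at most $B$. Hence
$$\|F\|_\beta^2\ge\frac1{4\Lambda^2B}\ge1,\qquad\frac1{\beta^T}\le4\Lambda^2\|F\|_\beta^2\quad(T\in\mathcal T).\tag{4.5}$$
In particular $p\ge\lambda$. By Lemma 8, we may apply Lemma 5 with some $\Gamma\lesssim1/B$. Together with (4.2), this gives $Q-3p/8\lesssim\lambda B^{-k}+\rho$. Since $p\le Q$, we obtain (4.3).

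Now let $\lambda^2N\ge1$. Dividing (4.3) by $\lambda$ gives $\|F\|_\beta^2\lesssim B^{-k}$. By (2.3) and (4.5), $\|f_*\|_\beta\lesssim\|F\|_\beta$, and hence $\|\Delta\|_\beta\lesssim\|F\|_\beta$. For $j\in T\in\mathcal T$, (4.5) gives $\beta_j\ge\beta^T\gtrsim B^k$. Finally, Lemma 7 gives $\|\Delta\|_{\mathbb P}^2\le Q+C\|\Delta\|_\beta^2/\sqrt N\lesssim\lambda B^{-k}$. ∎

## 5 Stationary Points II: Irrelevant Feature Elimination

Theorem 4 leaves open that most of the weight sits on variables that are merely correlated with $X_{S_*}$.

**(Q4)** *Can irrelevant variables keep a substantial share of the weight?*

**Theorem 5.** *Let $\lambda\ge B^{-C_2}N^{-1/2}$. Every stationary point $\beta\in\Omega$ with low loss satisfies $\sum_{j\notin S_*}\beta_j\le2B^{k+3}$.*

*Proof.* Let $x=\|\Delta\|_\beta/\|F\|_\beta$. We bound $W$ in terms of $x$, and then $x$ in terms of $W$.

**Step 1: the multiplier is large.** The kernel of the orthogonal complement of the constants has diagonal $1-1/M_\beta\le B/2$. Hence $\|F-F_\emptyset\|_\infty^2\le\frac B2\|F\|_\beta^2$. Since $\|F\|_n\le1$, the constant $F_\emptyset$ satisfies $F_\emptyset^2\le2+B\|F\|_\beta^2$. By (4.5),
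$$\|F_\emptyset\|_\beta^2=M_\beta F_\emptyset^2\lesssim B\|F\|_\beta^2 .$$
The lower bound in Lemma 1 now gives
$$\gamma B\ge\sum_j\beta_jt_j\ge\lambda\big(\|F\|_\beta^2-\|F_\emptyset\|_\beta^2\big)-Bp\ge p/2 .$$

**Step 2: $W$ is controlled by $x$.** For $A\not\subset S_*$ we have $F_A=-\Delta_A$. By Lemma 2,
$$\sum_{j\notin S_*}a_j\le\sum_{A\not\subset S_*}|A|\,\|F_A\|_\beta^2\le\ell\|\Delta\|_\beta^2+\lambda .$$
Combining Lemma 8, Step 1 and $\|F\|_\beta\ge1$ yields
$$W\le2B(\ell x^2+2\lambda).\tag{5.1}$$

**Step 3: $x$ is controlled by $W$.** Write $\|\Delta\|_\beta^2=\sum_T\langle g_T,\Delta\rangle_\beta-\langle F,\Delta\rangle_\beta$. By (2.4) and Lemma 7,
$$-\lambda\langle F,\Delta\rangle_\beta=-\|\Delta\|_n^2-\mathbb E_n[\xi\Delta]\le C\|\Delta\|_\beta/\sqrt N .$$
To each $\langle g_T,\Delta\rangle_\beta$ apply Lemma 6 with $U=S_*$ and $L=k+3$. Here $|U|\le k\Lambda$, $\theta=1/(2k+3)$ and $\eta\le W+2B^{k+3}$. Divide by $\|F\|_\beta^2$ and use (4.4) and (4.5):
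$$x^2\lesssim x\,(W+B^{k+3})^{1/2}+B^{-k/2}\lambda^{\theta/2}+\frac x{\lambda\sqrt N}.$$
The choice of $C_2$ gives $B^{-k/2}\lambda^{\theta/2}\le B^{k+3}$ and $1/(\lambda^2N)\le B^{k+3}$. Therefore
$$x^2\lesssim W+B^{k+3}.\tag{5.2}$$

Substituting (5.2) into (5.1) gives $W\lesssim B(W+B^{k+3})$. Hence $W\le B^{1/2}(W+B^{k+3})$, and so $W\le B^{k+3}$. The lower bounds $\varphi/d$ add at most $\varphi\le B^{k+3}$ to the total weight. ∎

## 6 Local Minimizers

Sections 4 and 5 describe the stationary points of low loss. It remains to deal with all other points.

**(Q5)** *Can local optimization be trapped above the level $\sigma^2+\delta$?*

### 6.1 Escape from High Loss

For $1\le|T|\le k$, let $v_T=(\varphi/d)\mathbf 1+(B-\varphi)\mathbf 1_T/|T|\in\Omega$. Put $\tau=\lambda^{1/(2k+4)}$, so that $\tau\le B$. The *$T$-move* replaces $\beta$ by $(1-\tau)\beta+\tau v_T$. Its $\ell_1$ length is at most $2\tau B$.

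**Theorem 6.** *If $\beta\in\Omega$ and $\mathcal J_n(\beta,\lambda)>\sigma^2+\delta$, then some $T$-move lowers $\mathcal J_n$ by at least $\delta^3$.*

*Proof.* We suppress $\lambda$. Let $\tilde\beta=(1-\tau)\beta$, and let tildes mark quantities at $\tilde\beta$. Lemmas 1 and 2, applied at $s\beta$, give $\frac d{ds}\mathcal J_n(s\beta)\ge-(\ell+1)/s$. Thus
$$\mathcal J_n(\tilde\beta)\le\mathcal J_n(\beta)+4\ell\tau.\tag{6.1}$$

Fix a nonempty $T\in\mathcal T$, and put $u=\tau v_T$ and $\beta'=\tilde\beta+u$. The kernel $K_{\beta'}=K_{\tilde\beta}K_u$ dominates both $K_{\tilde\beta}/M_u$ and $K_u/M_{\tilde\beta}$. Hence
$$K_{\beta'}\succeq\frac{1-\tau}{M_u}K_{\tilde\beta}+\frac\tau{M_{\tilde\beta}}K_u .$$
Let $h=\tilde c_Tg_T/\Lambda^2$. Since $|\tilde c_T|\le\Lambda$, (2.3) gives $\|h\|_u^2\lesssim(\tau B)^{-k}\le\tau^{-2k}$. Also $M_u/(1-\tau)\le1+4\tau$. Using $\lambda=\tau^{2k+4}$ and $\tilde p\le1$, we get
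$$\lambda\|\tilde F+h\|_{\beta'}^2\le(1+4\tau)\tilde p+2\lambda\tau^{-1}\|h\|_u^2\le\tilde p+5\tau .$$
Moreover $\mathbb E_n(\tilde r-h)^2\le\mathbb E_n\tilde r^2-\tilde c_T^2/\Lambda^2$. Testing the objective with $\tilde F+h$ gives
$$\mathcal J_n(\beta')\le\mathcal J_n(\tilde\beta)-\tilde c_T^2/\Lambda^2+5\tau.\tag{6.2}$$

If $\mathcal J_n(\tilde\beta)\le\sigma^2+\delta/2$, then (6.2) gives a decrease of at least $\delta/2-5\tau\ge\delta^3$ from $\mathcal J_n(\beta)$.

Otherwise (4.2) gives $\sum_T\tilde c_T\ge\delta/2-C\sqrt\rho$. If $\emptyset\in\mathcal T$, then $|\tilde c_\emptyset|\lesssim\sqrt\lambda$ by Lemma 3. So some nonempty $T$ has $\tilde c_T\ge\delta/(4\Lambda)$. By (6.1) and (6.2), the decrease is at least $\delta^2/(16\Lambda^4)-(4\ell+5)\tau\ge\delta^3$. ∎

For additive models, or for smaller $\lambda$, first-order information is enough.

**Proposition 7.** *Suppose that $k=1$, or that $\varphi=B^{k+3}$ and $\lambda\le B^{C_2}d^{1-k}$. Then every stationary point in $\Omega$ has low loss.*

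*Proof.* In both cases, $\lambda/\beta^{T\setminus j}\le B^{C_2-(k+3)(k-1)}\le B^3$ for $j\in T\in\mathcal T$. Lemma 8 gives $p+t_j\lesssim1/B$. By Lemma 3, $|c_T|\lesssim B$ for all $T\in\mathcal T$. Then (4.2) gives $\mathcal J_n-\sigma^2\lesssim B$, so $\mathcal J_n\le\sigma^2+\delta$. ∎

### 6.2 Exact Feature Set Identification

We can now state the main result.

**Theorem 8.** *Let Assumptions 2.1 and 2.2 hold, and let $N=n/\log(nd)\ge3$. There are $C_1,C_2$, depending only on $k$, such that the following holds with probability at least $1-1/(nd)$. Let*
$$0<B\le(\Lambda\log N)^{-C_1},\qquad0\le\varphi\le B^{k+3},\qquad B^{-C_2}N^{-1/2}\le\lambda\le B^{C_2}.$$
*Suppose that $\beta\in\Omega$ satisfies one of the following conditions.*

(a) *It minimizes $\mathcal J_n(\cdot,\lambda)$ over $\{\beta'\in\Omega:\|\beta'-\beta\|_1\le2B\lambda^{1/(2k+4)}\}$.*

(b) *It is stationary and has low loss.*

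(c) *It is stationary, and either $k=1$, or $\varphi=B^{k+3}$ and $\lambda\le B^{C_2}d^{1-k}$.*

*Then, with $F$ the fitted predictor,*
$$\min_{j\in S_*}\beta_j\ge B^{k+1},\qquad\sum_{j\notin S_*}\beta_j\le B^{k+2},\qquad\|F-f_*\|_{\mathbb P}^2\le\lambda B^{-k-1}.\tag{6.3}$$
*In particular, $\{j:\beta_j\ge B^{k+1}\}=S_*$.*

*Proof.* Under (b), this follows from Theorems 4 and 5. A point as in (a) is stationary because $\Omega$ is convex, and it has low loss by Theorem 6. Proposition 7 reduces (c) to (b). ∎

**Remark 1.** The choice $B=N^{-1/(4C_2)}$, $\lambda=N^{-1/4}$ requires no knowledge of $\Lambda$, and it is valid once $n\ge\Lambda^C\log d$. Under a condition of the same form, the choice $B=(\Lambda\log N)^{-C_1}$, $\lambda=B^{-C_2}N^{-1/2}$ gives excess risk at most $(\Lambda\log n)^C\sqrt{\log(nd)/n}$. We have not optimized the exponents.

**Remark 2.** Order $\log d$ samples are necessary. Let $X$ be uniform, $Y\in\{\pm1\}$ and $f_*=x_j-\frac12$, with $j$ unknown. Each sample carries at most one bit about $j$, so Fano's inequality applies.

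### 6.3 Algorithms

A Frank–Wolfe step replaces $\beta$ by $\beta+\frac13\lambda^4(v-\beta)$, where $v$ maximizes $\sum_jt_jv_j$ over $\Omega$. At a nonstationary point it lowers $\mathcal J_n$ by at least $\lambda^6/6$ (Appendix A.2). Since $0\le\mathcal J_n\le1$, at most $6\lambda^{-6}$ such steps occur.

**Corollary 1.** *Let $B=(\Lambda\log N)^{-C_1}$. On the event of Theorem 8, each procedure below, started anywhere in $\Omega$, ends at a point satisfying (6.3) with $\lambda=B^{C_2}$.*

(a) *(Local search.) Let $n\ge\Lambda^C\log d$, $\varphi=0$ and $\lambda=B^{C_2}$. Take Frank–Wolfe steps until the point is stationary. If some $T$-move lowers $\mathcal J_n$ by at least $\lambda$, make it and repeat. This uses $O(\lambda^{-6}+d^k/\lambda)$ evaluations of $\mathcal J_n$ and its gradient.*

(b) *(Gradient steps only.) Let $n\ge d^{k-1}(\Lambda\log d)^C$, $\varphi=B^{k+3}$ and $m=\lceil(k-1)\log_2d\rceil$. For $i=0,\dots,m$, put $\lambda_i=2^{i-m}B^{C_2}$, and take Frank–Wolfe steps from the current point until it is stationary for $\lambda_i$. This uses $O(n^6)$ steps.*

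*Proof.* (a) The sample size gives $N\ge B^{-4C_2}$, so Theorem 8 applies. At most $1/\lambda$ moves are made. The final point is stationary. It has low loss by Theorem 6, since $\lambda\le\delta^3$.

(b) The sample size gives $N\ge B^{-4C_2}d^{k-1}$, so every $\lambda_i$ satisfies (4.1). Stage $0$ ends with low loss by Proposition 7. Suppose stage $i$ ends at a point $\beta$ with low loss. By (4.2) and (4.3),
$$\mathcal J_n(\beta,2\lambda_i)\le\mathcal J_n(\beta,\lambda_i)+p\le\sigma^2+2Q+C\sqrt\rho\le\sigma^2+\delta .$$
Descent preserves low loss, so stage $i+1$ also ends with low loss. Apply Theorem 8(b) at stage $m$. The number of steps is at most $6\sum_i\lambda_i^{-6}=O(N^6)$. ∎

## 7 Open Problems

- (Hierarchical signals) For product designs, the leap can replace $k$ in the sample size of iterative methods [5, 6]. What is the corresponding quantity for a given dependent design?

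- (The constraint) Theorem 2 needs no $\ell_1$ constraint, but it keeps $d$ fixed. Is a small radius $B$ necessary when $n$ is of order $\log d$?

- (Rough signals and unbounded inputs) Lemma 6 uses both the smoothness of $f_*$ and the lower bound on the density. How far can these be weakened?

- (Linear maps) Does an analogue of Theorem 8 hold for the model $f(UX)$ under dependence?

## Appendix A: Proofs

### A.1 Proof of Lemma 7

Let $\mathcal C_M$ be the class of products of $M$ functions of the form $x\mapsto(-1)^{\mathbf 1\{x_j>s\}}$. On $n$ points it realizes at most $(d(n+1))^M$ sign patterns. Let $w$ be one of the listed weights or the constant $1$, so that $|w|\le2$. Symmetrization, Massart's finite class bound and McDiarmid's inequality give
$$\sup_{\chi\in\mathcal C_M}|(\mathbb E_n-\mathbb E)[w\chi]|\le C\sqrt{(M+1)/N},\tag{A.1}$$
except with probability $(nd)^{-(2k+6)(M+1)}$. There are at most $d^k+2$ weights. Take a union bound over them and over $M\ge0$. Hoeffding's inequality gives the last bound of the lemma within the same total failure probability.

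We now use the random telegraph representation of the Laplace kernel, a relative of the Mondrian representation [14]. Draw a Poisson process on $[d]\times[0,1]$ with intensity $\beta_j/2$ on the $j$th interval. Let $\chi(x)$ be the product of $(-1)^{\mathbf 1\{x_j>s\}}$ over its points $(j,s)$. Then $\chi\in\mathcal C_M$, where $M$ is Poisson with mean at most $1/2$. A Poisson variable $Z$ with mean $\mu$ has $\mathbb E(-1)^Z=e^{-2\mu}$, so
$$K_\beta(x,x')=\mathbb E_\chi[\chi(x)\chi(x')].$$
Every $h\in H_\beta$ can therefore be written as $h=\mathbb E_\chi[\alpha\chi]$ with $\mathbb E_\chi\alpha^2=\|h\|_\beta^2$. The first bound follows from (A.1) and Cauchy–Schwarz. For the second, take an independent copy, write $h^2=\mathbb E[\alpha\alpha'\chi\chi']$, and note that $\chi\chi'\in\mathcal C_{M+M'}$. ∎

### A.2 The Frank–Wolfe Step

The argument is standard [15]. Let $\mathbf K$ have entries $K_\beta(X_i,X_{i'})/n$, and let $y=(Y_i/\sqrt n)_i$. Then $\mathcal J_n=\lambda y^\top(\mathbf K+\lambda)^{-1}y$ and $\|y\|\le1$. Along a direction of $\ell_1$ norm at most $1$, the first two derivatives of $\mathbf K$ have operator norm at most $1$. So the second derivative of $\mathcal J_n$ is at most $2\lambda^{-2}+\lambda^{-1}\le3\lambda^{-2}$.

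At a nonstationary point, the derivative along $v-\beta$ is below $-\lambda^2$, and $\|v-\beta\|_1\le2B\le1$. A step of size $\lambda^4/3$ therefore lowers $\mathcal J_n$ by at least $\lambda^6/3-\lambda^6/6=\lambda^6/6$. ∎
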